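# A sharp distinguishability threshold for false traps in variational quantum landscapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many variational quantum algorithms optimize an objective built from several expectation values $\mathrm{Tr}[U\rho_mU^\dagger O_m]$. Its landscape can contain false traps (FTs). For perfectly distinguishable states and observables, Ge, Cheng, Zhang and Wu excluded FTs among a special class of critical points, and conjectured that there are none at all. In this work, we first prove their conjecture, for maximization and minimization, and for every smooth objective with positive derivatives in the expectation values. Then, we show that perfect distinguishability is far from necessary. For a linear objective whose observables form a measurement, we define a confusion ratio $\kappa\in[0,1]$, computable by semidefinite programming, and prove that maximization is trap-free whenever $\kappa<1/2$. This holds in every dimension and for noncommuting mixed states. The constant $1/2$ is optimal, and so is the accompanying bound on the curvature at saddles. Moreover, for any ensemble and any projective measurement, the error probability at an FT is at most twice the smallest error on the landscape. The factor two is again optimal.

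## I. INTRODUCTION

Variational quantum algorithms train a parameterized circuit $U(\boldsymbol\theta)$ with a classical optimizer [2]. In state discrimination, classification and subspace eigensolvers, the objective has the form

$$F(\boldsymbol\theta)=\sum_{m=1}^M f_m\big(\mathrm{Tr}[U(\boldsymbol\theta)\rho_mU^\dagger(\boldsymbol\theta)O_m]\big),\tag{1}$$

with states $\rho_m$ and observables $O_m$ on a $D$-dimensional space. A gradient search may stop at a local optimum that is not global, called a *false trap* (FT). For a single linear term and a fully expressive circuit, there are no FTs [3,4].

Ge, Cheng, Zhang and Wu [1] showed that this fails for several terms. Their analysis concerns *simultaneous* critical points, at which every term is stationary by itself. Their Theorem 4 says that such points are never FTs if the states and the observables are both perfectly distinguishable. Their Conjecture 1 extends this to all critical points. A three-level example in the same paper raises a second question: how much distinguishability can be lost before FTs appear?

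Several related results are known. Brockett and Wong connected the stable points of such landscapes to assignments that no transposition improves; see [5]. For linearly independent states, Singal and Ghosh showed that a stationary measurement satisfying a positivity condition is optimal [6]. For sums of quadratic forms over orthonormal frames, a semidefinite relaxation is tight for nearly commuting data [7], and sufficiently small perturbations of a nondegenerate single-term objective are trap-free [8]. Global guarantees are also available for binary classification [9] and for measured divergences of two states [10]. These results do not settle the conjecture or give a sharp threshold.

In this work, we answer both questions. Theorem 1 proves the conjecture and extends it to nonlinear objectives, with no convexity assumption.

Then, Theorem 2 replaces perfect distinguishability by the inequality $\kappa<1/2$. For diagonal states read out by their optimal projective measurement, it says that after each basis outcome the most likely state is more than twice as likely as any other. The theorem itself assumes neither commutativity nor linear independence, and it covers all critical points.

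Moreover, Theorem 3 bounds the depth of FTs on either side of the threshold. Theorem 4 gives an explicit trap-free criterion for observables with arbitrary spectra. One family of examples shows that the constants in Theorems 2–4 cannot be improved.

Section II collects the derivative tests. Sections III and IV treat perfect and imperfect distinguishability, respectively. Section V discusses the scope of the results, and Sec. VI concludes. The longer arguments are in the appendices.

## II. PRELIMINARIES

### A. The optimization landscape

We study the following function on the unitary group:

$$F(U)=\Phi\big(l_1(U),\dots,l_M(U)\big),\qquad l_m(U)=\mathrm{Tr}[U\rho_mU^\dagger O_m].\tag{2}$$

Here $\Phi$ is $C^2$, with all partial derivatives positive, on an open box containing the attainable values. This includes Eq. (1) with $f_m'>0$. It also includes the linear objective

$$F(U)=\sum_m\mathrm{Tr}[U\sigma_mU^\dagger O_m],\qquad \sigma_m=\omega_m\rho_m,\quad\omega_m>0.\tag{3}$$

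Following Sec. IV C of [1], we take $O_m\ge0$. Dots denote derivatives at $s=0$ along $e^{isA}U$, where $A$ is Hermitian.

**Definition 1.** A critical point is a *second-order maximum* if $\ddot F\le0$ for every $A$. It is an *FT* for maximization if, in addition, it is not a global maximum. Second-order minima and FTs for minimization are defined by reversing the inequality.

This is the Hessian-based definition of [1]. Every local optimum passes the second-order test, so a trap-free landscape has no nonglobal local optima.

Assumptions 1 and 2 of [1] require $\boldsymbol\theta\mapsto U$ to be onto, with surjective differential. Under them, the chain rule identifies the FTs of $F(\boldsymbol\theta)$ with those of $F(U)$. All trap-free statements below therefore carry over to the parameters.

We write $\langle Y\rangle_v=\langle v|Y|v\rangle$, even when $v$ is not normalized, and $Q^\perp=\mathbb I-Q$ for a projector $Q$. The $k$-th largest eigenvalue of $Y$ is $\lambda_k(Y)$, with $\lambda_k=0$ for $k>D$. The Frobenius norm is $\|\cdot\|_2$.

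### B. The derivative tests

At a point $U$, put $w_m=\partial_m\Phi>0$ and

$$X_m=w_mU\rho_mU^\dagger,\qquad \Gamma=\sum_mX_mO_m .$$

Differentiation gives $w_m\dot l_m=i\,\mathrm{Tr}(A[X_m,O_m])$. Hence $U$ is critical exactly when $\Gamma=\Gamma^\dagger$. It is simultaneous when every $[X_m,O_m]$ vanishes. At a critical point,

$$\ddot F=2h(A)+\sum_{m,m'}(\partial_m\partial_{m'}\Phi)\,\dot l_m\dot l_{m'},\qquad h(A)=\sum_m\mathrm{Tr}[X_mAO_mA]-\mathrm{Tr}[\Gamma A^2].\tag{4}$$

Each term $\mathrm{Tr}[X_mAO_mA]$ is nonnegative. We call $A$ *neutral* if all $\dot l_m$ vanish, so that $\ddot F=2h(A)$. At a simultaneous point every direction is neutral. We use three special cases of Eq. (4).

*Rank-one directions.* For a unit vector $v$,

$$h(|v\rangle\langle v|)=\sum_m\langle X_m\rangle_v\langle O_m\rangle_v-\langle\Gamma\rangle_v.\tag{5}$$

*Swaps.* The maximum of $l_m$ is $\sum_k\lambda_k(\rho_m)\lambda_k(O_m)$, and its minimum is the same sum with one spectrum reversed [3,4]. Suppose that $[X_m,O_m]=0$ and $l_m(U)$ is not maximal. Then the two spectra are not similarly ordered, so there are orthonormal common eigenvectors $x,y$ with

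$$\langle O_m\rangle_x>\langle O_m\rangle_y,\qquad\langle X_m\rangle_y>\langle X_m\rangle_x.\tag{6}$$

If instead $l_m(U)$ is not minimal, there is such a pair with the second inequality reversed. When $\Gamma$ agrees with $X_mO_m$ on $x$ and $y$, the direction $A=|x\rangle\langle y|+|y\rangle\langle x|$ gives

$$h(A)=(\langle O_m\rangle_x-\langle O_m\rangle_y)(\langle X_m\rangle_y-\langle X_m\rangle_x)+\sum_{m'\ne m}\mathrm{Tr}[X_{m'}AO_{m'}A].\tag{7}$$

*Diagonal data.* If $F$ is linear and all $X_m,O_m$ are diagonal, then [1]

$$h(A)=\sum_{k<l}g_{kl}|A_{kl}|^2,\tag{8}$$

where $g_{kl}$ is the change in $F$ when $U$ is followed by the transposition of $k$ and $l$.

Suppose $g_{kl}<0$ for every pair on which some $O_m$ takes different values. Then $U$ is an actual local maximum. Indeed, by the inverse function theorem, each nearby unitary is $We^{iA}U$, where $A$ is small and supported on those pairs and $W$ commutes with all $O_m$. The value of $F$ does not depend on $W$, and $h$ is negative definite on such $A$.

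## III. LANDSCAPES UNDER PERFECT DISTINGUISHABILITY

A family of positive semidefinite operators is *perfectly distinguishable* if the trace of the product of any two distinct members is zero. Equivalently, their supports are mutually orthogonal.

Simultaneous points do not account for all FTs in general. Appendix C exhibits a non-simultaneous FT with commuting states and a projective measurement. Under perfect distinguishability, however, the second-order test forces a critical point to be simultaneous.

**Theorem 1.** *Let $\{\rho_m\}$ and $\{O_m\}$ both be perfectly distinguishable. At every second-order maximum of the objective (2), each $l_m$ attains its own global maximum. At every second-order minimum, each $l_m$ attains its own global minimum. Hence there are no FTs for maximization or for minimization.*

*Proof.* Let $U$ be critical, and let $P_m$ and $Q_m$ project onto the supports of $X_m$ and $O_m$. Orthogonality of the supports and $\Gamma=\Gamma^\dagger$ give

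$$\Gamma Q_m=X_mO_m=P_m\Gamma,\qquad Q_m\Gamma=O_mX_m=\Gamma P_m.\tag{9}$$

Consequently,

$$\Gamma^2Q_m=\Gamma P_m\Gamma=Q_m\Gamma^2,\qquad [X_m,O_m]=[\Gamma,Q_m].\tag{10}$$

In the same way, $\Gamma^2$ commutes with $P_m$.

Let $U$ be a second-order maximum, and let $v$ be a unit eigenvector of $\Gamma$. By Eq. (10), the direction $|v\rangle\langle v|$ is neutral. Equation (5) then gives $\langle\Gamma\rangle_v\ge0$. Thus $\Gamma$ is the positive square root of $\Gamma^2$, and it commutes with every $Q_m$. By Eq. (10), $U$ is simultaneous.

Suppose that some $l_m(U)$ is not maximal, and take $x,y$ as in Eq. (6). Then $Q_mx=x$ and $P_my=y$, so by Eq. (9) the operator $\Gamma$ agrees with $X_mO_m$ on both vectors. Equation (7) gives $h(A)>0$ in a neutral direction, a contradiction. Every $l_m$ is therefore maximal. Since $\Phi$ increases in each argument, $F$ is maximal too.

Minimization needs a different argument, a dimension count, which is given in Appendix A. ∎

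Theorem 1 contains Conjecture 1 of [1]. The sign conventions of Sec. II A are necessary for it. Consider

$$F(U)=-3|U_{11}|^2+2|U_{22}|^2+|U_{33}|^2,$$

which comes from orthogonal pure states and orthogonal observables with one negative sign. At the transposition $(12)$ we have $F=1$ and all $g_{kl}=-1$, so this point is a local maximum. The transposition $(13)$ has $F=2$.

## IV. LANDSCAPES UNDER IMPERFECT DISTINGUISHABILITY

We now maximize the linear objective (3) for arbitrary states. In Secs. IV A–C we assume only

$$O_m\ge0,\qquad\sum_mO_m\le\mathbb I,\tag{11}$$

and we put $d_m=\dim\ker(\mathbb I-O_m)$. For a projective measurement, $d_m$ is the rank of $O_m$. Perfectly distinguishable observables satisfy Eq. (11) once their norms are absorbed into the weights. In that case $d_m$ is the multiplicity of the largest eigenvalue.

### A. The confusion ratio

We use the duality theorem of minimum-error discrimination [11,12]:

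$$P_{\rm opt}:=\max\Big\{\sum_m\mathrm{Tr}[\sigma_mE_m]:E_m\ge0,\ \sum_mE_m=\mathbb I\Big\}=\min\{\mathrm{Tr}\,\Lambda:\Lambda\ge\sigma_m\ \text{for all }m\}.$$

Both optima are attained, and any optimal pair satisfies $(\Lambda-\sigma_m)E_m=0$. Summing over $m$ gives $\Lambda=\sum_m\sigma_mE_m$, so the optimal $\Lambda$ is unique. From now on, $\Lambda$ and $\{E_m\}$ denote an optimal pair.

**Definition 2.** The *confusion ratio* is

$$\kappa=\max_m\ \lambda_{d_m+1}\big(\Lambda^{-1/2}\sigma_m\Lambda^{-1/2}\big)\in[0,1],$$

where the inverse is taken on the support of $\Lambda$.

By construction, $\sigma_m-\kappa\Lambda$ has at most $d_m$ positive eigenvalues.

For diagonal states, $\Lambda$ is the entrywise maximum of the $\sigma_m$. Suppose each $\sigma_m$ dominates at exactly $d_m$ positions, which is the setting of Theorem 3 of [1]. Then $\kappa$ is the largest ratio of a nondominant entry to the dominant entry at the same position.

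### B. The trap-free threshold

At a critical point, let

$$\mu(U)=\max_{\|A\|_2=1}\ddot F=2\max_{\|A\|_2=1}h(A)$$

be the largest eigenvalue of the Hessian. Since $h(\mathbb I)=0$, we have $\mu\ge0$. Equality holds exactly at second-order maxima.

**Theorem 2.** *Assume Eq. (11) and $\kappa\le1/2$. Every critical point of the objective (3) satisfies*

$$\mu(U)\ \ge\ \frac{1-2\kappa}{1-\kappa}\cdot\frac{P_{\rm opt}-F(U)}{D}.\tag{12}$$

*In particular, if $\kappa<1/2$, then $\max F=P_{\rm opt}$ and there are no FTs for maximization.*

We treat $\Gamma$ as a candidate dual solution, an idea familiar from low-rank semidefinite programming [13] and from orthogonally constrained problems [6,14]. If $\Gamma\ge X_m$ for all $m$, then $U$ is optimal. The second-order test does not imply these inequalities in general. The following lemma shows that any violation forces $X_m$ to be large on a subspace of dimension greater than $d_m$.

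**Lemma 1.** *Assume Eq. (11), let $U$ be critical, and fix $m$. Let $Q$ project onto $\ker(\mathbb I-O_m)$, and put $X=X_m$ and $\Delta=X-\Gamma$. Then $\Delta Q=Q\Delta=0$. Suppose $u$ is a unit vector with $a:=\langle\Delta\rangle_u-\mu>0$. Then every vector $v=e+tu$, with $e\in\operatorname{ran}Q$ and $t\in\mathbb C$, satisfies*

$$\langle X\rangle_v\ \ge\ a\max\{\|e\|^2,\|v\|^2\}.\tag{13}$$

*Proof.* Equation (11) gives $O_{m'}Q=0$ for $m'\ne m$. Hence $\Gamma Q=XQ$, which proves the first claim.

Any Hermitian $Z$ supported on $\operatorname{ran}Q$ commutes with all the observables. For such $Z$, cyclicity of the trace and $\Gamma=\Gamma^\dagger$ give $h(A+Z)=h(A)$. For a unit vector $v$, take $A=|v\rangle\langle v|-Q|v\rangle\langle v|Q$. Then $\|A\|_2^2=1-\|Qv\|^4\le2\|Q^\perp v\|^2$. Equation (5) and $O_m\ge Q$ yield

$$\langle X\rangle_v\|Qv\|^2-\langle\Gamma\rangle_v\le h(|v\rangle\langle v|)=h(A)\le\mu\|Q^\perp v\|^2 .$$

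Rearranging and rescaling, we obtain for every vector $v$

$$\langle\Delta\rangle_v\|v\|^2\le\big(\langle X\rangle_v+\mu\|v\|^2\big)\|Q^\perp v\|^2.\tag{14}$$

Put $s=\|Q^\perp u\|\le1$. We have $s>0$, because $\langle\Delta\rangle_u>0$. For $v=e+tu$, we have $\langle\Delta\rangle_v=|t|^2\langle\Delta\rangle_u$ and $\|Q^\perp v\|=|t|s$. If $t\ne0$, dividing Eq. (14) by $|t|^2$ gives

$$s^2\langle X\rangle_v\ge(\langle\Delta\rangle_u-\mu s^2)\|v\|^2\ge a\|v\|^2 .$$

By continuity this also holds at $t=0$. Finally, $\|v\|^2\ge s^2\|v\|^2$ and

$$\|v\|^2\ge\|e\|^2-|\langle u|e\rangle|^2\ge(1-\|Qu\|^2)\|e\|^2=s^2\|e\|^2 .$$

Dividing by $s^2$ proves Eq. (13). ∎

*Proof of Theorem 2.* Conjugating the states, $\Lambda$ and the $E_m$ by $U$ changes neither $\kappa$ nor $P_{\rm opt}$. We may therefore assume $X_m=\sigma_m$. Write $Q_m$ and $\Delta_m$ for the operators of Lemma 1, and put

$$K_m=\Lambda-X_m\ge0,\qquad G=P_{\rm opt}-F(U),\qquad\tau=\frac{\kappa}{1-\kappa}.$$

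We express the gap $G$ in two ways. Since $F(U)=\mathrm{Tr}\,\Gamma$ and $\sum_mE_m=\mathbb I$,

$$G-D\mu=\sum_m\mathrm{Tr}[E_m(\Delta_m-\mu\mathbb I)].\tag{15}$$

Since $P_{\rm opt}=\mathrm{Tr}\,\Lambda$,

$$G=\sum_m\mathrm{Tr}[K_mO_m]+\mathrm{Tr}\Big[\Lambda\Big(\mathbb I-\sum_mO_m\Big)\Big]\ge\sum_m\mathrm{Tr}[K_mQ_m]\ge0.\tag{16}$$

Fix $m$ and drop the index. Let $a_1\ge a_2\ge\cdots$ be the eigenvalues of the compression of $\Delta-\mu\mathbb I$ to $\ker K$. Let $b_1\ge\dots\ge b_d\ge0$ be the eigenvalues of the compression of $K$ to $\operatorname{ran}Q$, and set $b_k=0$ for $k>d$. We claim that

$$a_k\le\tau b_k\qquad\text{for }1\le k\le\dim\ker K.\tag{17}$$

Suppose instead that $a_k>\tau b_k$. Let $\mathcal V\subseteq\ker K$ be spanned by the eigenvectors for $a_1,\dots,a_k$. Let $\mathcal E\subseteq\operatorname{ran}Q$ be spanned by those for $b_k,\dots,b_d$, with $\mathcal E=0$ if $k>d$. The form $\Delta$ is positive definite on $\mathcal V$ and vanishes on $\operatorname{ran}Q$. Hence the sum $\mathcal E+\mathcal V$ is direct and has dimension at least $d+1$.

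Write a nonzero vector of this sum as $v=e+tu$, with $e\in\mathcal E$ and $u\in\mathcal V$ of unit length. Lemma 1 and $Ku=0$ give

$$\langle X\rangle_v\ge a_k\max\{\|e\|^2,\|v\|^2\}>\tau b_k\|e\|^2\ge\tau\langle K\rangle_e=\tau\langle K\rangle_v .$$

Thus $X-\tau K=(X-\kappa\Lambda)/(1-\kappa)$ has at least $d+1$ positive eigenvalues. This contradicts Definition 2 and proves Eq. (17).

The operator $E$ is supported on $\ker K$ and satisfies $0\le E\le\mathbb I$. Therefore

$$\mathrm{Tr}[E(\Delta-\mu\mathbb I)]\le\sum_k\max\{a_k,0\}\le\tau\,\mathrm{Tr}[KQ].$$

Summing over $m$ and using Eqs. (15) and (16), we find $G-D\mu\le\tau G$. This is Eq. (12).

If $\kappa<1/2$, every second-order maximum therefore has $G=0$. The global maxima are among these points, so all second-order maxima are global. ∎

If $\operatorname{rank}\rho_m\le d_m$ for all $m$, then $\kappa=0$, however much the states overlap.

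**Corollary 1.** *Under Eq. (11), maximization is trap-free if $\operatorname{rank}\rho_m\le d_m$ for all $m$. In particular, it is trap-free for arbitrary pure states and perfectly distinguishable observables.*

For linearly independent ensembles, this is closely related to the optimality criterion of [6]. One extra unit of rank in one state can already create an FT. Take $O_m=|m\rangle\langle m|$ and, up to a common normalization,

$$\sigma_1=\mathrm{diag}\{3,4,0\},\qquad\sigma_2=\mathrm{diag}\{0,2,0\},\qquad\sigma_3=\mathrm{diag}\{2,0,0\}.$$

The identity has value $5$, and the three transpositions have values $4$, $4$ and $3$. By Eq. (8) the identity is a local maximum, yet a cyclic permutation has value $6$.

### C. The depth of false traps

Lemma 1 remains useful above the threshold.

**Theorem 3.** *Assume Eq. (11), with no restriction on $\kappa$. Every critical point of the objective (3) satisfies*

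$$P_{\rm opt}-F(U)\le T+D\mu(U),\qquad T=\sum_m\sum_{k>d_m}\lambda_k(\sigma_m).\tag{18}$$

*If $\{O_m\}$ is a projective measurement and $\sum_m\omega_m=1$, then every FT for maximization obeys*

$$1-F(U)\le2\,(1-\max F).\tag{19}$$

*Proof.* Suppose that $a=\lambda_k(\Delta_m)-\mu>0$. Let $\mathcal V$ be spanned by the first $k$ eigenvectors of $\Delta_m$. By Lemma 1, $\langle X_m\rangle_v\ge a\|v\|^2$ on $\mathcal V\oplus\operatorname{ran}Q_m$, which has dimension $d_m+k$. The min–max principle gives $a\le\lambda_{d_m+k}(\sigma_m)$. Hence the $m$-th term of Eq. (15) is at most $\sum_{k>d_m}\lambda_k(\sigma_m)$. That identity does not involve $\kappa$, so Eq. (18) follows.

For a projective measurement, $\max F\le\sum_m\sum_{k\le d_m}\lambda_k(\sigma_m)=1-T$. Also $\max F\le P_{\rm opt}$. Setting $\mu=0$ in Eq. (18) gives $1-F(U)\le(1-P_{\rm opt})+T\le2(1-\max F)$. ∎

### D. Observables with arbitrary spectra

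Theorem 2 uses only the top eigenspace of each observable. The next criterion applies when the lower eigenspaces also carry signal, and it requires no semidefinite program.

**Theorem 4.** *Let the $O_m$ be nonzero and perfectly distinguishable, with smallest and largest nonzero eigenvalues $o_m^-$ and $o_m^+$. Let $\mathcal S_1,\dots,\mathcal S_M$ be mutually orthogonal subspaces such that $\mathcal S_m$ is invariant under $\sigma_m$ and $\dim\mathcal S_m\ge\operatorname{rank}O_m$. Define the signal and the leakage by*

$$\alpha=\min_m\,o_m^-\,\lambda_{\min}(\sigma_m|_{\mathcal S_m}),\qquad\beta=\max_m\,o_m^+\,\big\|\sigma_m|_{\mathcal S_m^\perp}\big\|.$$

*If $\beta<\alpha/2$, every second-order maximum of the objective (3) maximizes every term. Hence there are no FTs for maximization.*

The proof is in Appendix B. The states need not commute with one another.

### E. Sharpness of the bounds

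We extend the symmetric three-level example of [1] to any $M=D\ge3$. With indices taken modulo $M$ and $0\le\epsilon<1/2$, let

$$\omega_m=\frac1M,\qquad\rho_m=(1-\epsilon)|m\rangle\langle m|+\epsilon|m+1\rangle\langle m+1|,\qquad O_m=|m\rangle\langle m|.\tag{20}$$

Then $\Lambda=(1-\epsilon)\mathbb I/M$, $P_{\rm opt}=\max F=1-\epsilon$ and $T=\epsilon$. With $\mathcal S_m$ spanned by $|m\rangle$, we also have $\kappa=\beta/\alpha=\epsilon/(1-\epsilon)$.

The shift $U|m+1\rangle=|m\rangle$ is critical, with $F(U)=\epsilon$. In Eq. (8), $g_{kl}=(1-3\epsilon)/M$ for cyclic neighbors and $g_{kl}=-2\epsilon/M$ for all other pairs. This has three consequences.

- For $\epsilon\le1/3$, we have $\mu(U)=(1-3\epsilon)/M$. Both Eq. (12) and Eq. (18) are then equalities. Thus Eq. (12) is sharp for every $\kappa\in[0,1/2]$ and every $D\ge3$.
- For $\epsilon=1/3$, we have $\kappa=\beta/\alpha=1/2$, and $U$ is an FT. Its error is $2/3$ and the optimal error is $1/3$, so Eq. (19) is an equality.
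- For $1/3<\epsilon<1/2$, that is, for every $\kappa\in(1/2,1)$, the point $U$ is an actual nonglobal local maximum.

## V. DISCUSSIONS

Small pairwise overlaps cannot replace the condition on $\kappa$. Fix $1/3<\epsilon<1/2$ in Eq. (20) and add $M$ orthonormal vectors $|\bar m\rangle$. For $0<\delta\le1/2$, set

$$\rho_m'=(1-\delta)|\bar m\rangle\langle\bar m|+\delta\rho_m,\qquad O_m'=|\bar m\rangle\langle\bar m|+O_m .$$

Extend the shift by the identity on the new vectors. Every transposition between the supports of two different observables lowers $F$, so the shift is still a nonglobal local maximum. Yet the measurement is projective, and $\mathrm{Tr}[\rho_m'\rho_{m'}']\le\delta^2$ for $m\ne m'$. The confusion ratio detects this trap, because it does not depend on $\delta$. Taking $\mathcal S_m$ to be the span of $|\bar m\rangle$ shows that the dimension condition in Theorem 4 is needed.

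Under the trap-free conditions of Theorems 1, 2 and 4, every nonoptimal critical point has a direction of strictly improving curvature. This is the property that allows randomly initialized first-order methods to avoid such points [15].

Theorems 2–4 concern the maximization of linear objectives. Their constants are optimal over the stated classes, but an individual instance with $\kappa\ge1/2$ can still be trap-free. A two-outcome measurement is an example [1]. As in [1], the passage from unitaries to circuit parameters requires a fully expressive ansatz.

## VI. CONCLUSION

We have proved the conjecture of Ge, Cheng, Zhang and Wu that perfectly distinguishable states and observables give a trap-free landscape. For observables forming a measurement, we have shown that maximization is trap-free throughout the range $\kappa<1/2$, with an optimal curvature bound, and that FTs can appear at $\kappa=1/2$. For projective measurements, an FT can at most double the error probability. It remains open whether comparable thresholds hold for concave objectives such as the log-likelihood, and for circuits of limited expressivity.

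## APPENDIX A: PROOF OF THEOREM 1 FOR MINIMIZATION

Let $U$ be a second-order minimum, and keep the notation of Eqs. (9) and (10). Put $\mathcal R=\operatorname{ran}\Gamma$ and $J=\operatorname{sgn}\Gamma$, with $J=0$ on $\ker\Gamma$. Let $\Pi$ project onto the positive spectral subspace of $\Gamma$, and let $r=\operatorname{rank}\Pi$.

The projectors $P_m$ and $Q_m$ commute with $\Gamma^2$. They therefore commute with $|\Gamma|$ and preserve $\mathcal R$. Cancelling $|\Gamma|$ in Eq. (9) gives

$$JP_m=Q_mJ.\tag{A1}$$

Since $\Gamma=\sum_mQ_m\Gamma$, the space $\mathcal R$ is the orthogonal sum of the subspaces $\mathcal R_m=Q_m\mathcal R=\operatorname{ran}(O_mX_m)$. Let $n_m=\dim\mathcal R_m$.

*Step 1: $\langle J\rangle_z>0$ for every nonzero $z\in\mathcal R_m$.* The Hermitian operator $Q_m\Gamma Q_m=(Q_mX_mQ_m)O_m$ is a product of two positive semidefinite operators. The factors must commute, so the product is positive semidefinite.

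If $\langle\Gamma\rangle_z=0$ for some $z\in\mathcal R_m$, then $Q_mX_mO_mz=0$. Taking the inner product with $O_mz$ gives $\langle X_m\rangle_{O_mz}=0$, and hence $\Gamma z=X_mO_mz=0$. Since $z\in\mathcal R$, this forces $z=0$. Thus the form $\Gamma$ is positive definite on $\mathcal R_m$. The claim follows because $|\Gamma|^{-1/2}$ preserves $\mathcal R_m$ and $\langle J\rangle_z=\langle\Gamma\rangle_{|\Gamma|^{-1/2}z}$.

*Step 2: if at least two $n_m$ are nonzero, then $\sum_mn_m^2<r^2$.* On $\mathcal R$ we have $J=2\Pi-\mathbb I$. Step 1 gives $\mathrm{Tr}\,J>0$, so

$$\sum_mn_m<2r.\tag{A2}$$

Next, take $z\in\mathcal R_m$ and $z'\in\mathcal R_{m'}$, not both zero, with $m\ne m'$. If $\Pi(z+z')=0$, then

$$0<2\langle J\rangle_z+2\langle J\rangle_{z'}=\langle J\rangle_{z+z'}+\langle J\rangle_{z-z'}\le-\|z+z'\|^2+\|z-z'\|^2=0,$$

which is impossible. Hence $\Pi$ is injective on $\mathcal R_m\oplus\mathcal R_{m'}$, and

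$$n_m+n_{m'}\le r.\tag{A3}$$

Let $n=\max_mn_m$. Equation (A3) gives $n<r$. If $n\le r/2$, then $\sum_mn_m^2\le n\sum_mn_m<r^2$ by Eq. (A2). If $n>r/2$, all the other $n_m$ are at most $r-n$, and

$$\sum_mn_m^2<n^2+(r-n)(2r-n)=r^2-(2n-r)(r-n)<r^2 .$$

*Step 3: at most one $n_m$ is nonzero.* Suppose otherwise. The Hermitian operators $A=\Pi A\Pi$ form a real space of dimension $r^2$. Each $Q_mAQ_m$ is Hermitian and supported on $\mathcal R_m$, so requiring it to vanish imposes at most $n_m^2$ real linear conditions. By Step 2, some nonzero $A=\Pi A\Pi$ has $Q_mAQ_m=0$ for all $m$.

Since $A=AJ$, Eq. (A1) gives $Q_mAP_m=Q_mAQ_mJ=0$. Hence $O_mAX_m=0$ for all $m$. The direction $A$ is therefore neutral, and

$$h(A)=-\mathrm{Tr}[\Gamma A^2]<0 .$$

This contradicts the second-order test.

*Step 4: every term is minimal.* After relabeling, $X_mO_m=0$ for all $m\ne1$. These terms have $l_m=0$, which is minimal. Moreover, $\Gamma=X_1O_1$ is Hermitian, so $U$ is simultaneous.

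If $l_1(U)$ is not minimal, choose $x,y$ as in Eq. (6), with the second inequality reversed. Then $x$ lies in the supports of both $X_1$ and $O_1$, so $X_mx=O_mx=0$ for $m\ne1$. The last sum in Eq. (7) vanishes, and $h(A)<0$ in a neutral direction. This contradiction completes the proof. ∎

## APPENDIX B: PROOF OF THEOREM 4

Let $U$ be a second-order maximum. Here $P_m$ projects onto $U\mathcal S_m$, so that $[P_m,X_m]=0$, and $Q_m$ projects onto the support of $O_m$. Put

$$L=\sum_m\mathrm{Tr}[P_m^\perp Q_m],\qquad R=\sum_m\mathrm{Tr}[\Gamma(P_m-Q_m)^2].$$

We show that $\alpha L\le R\le2\beta L$.

*Upper bound.* Equation (5) gives $\Gamma\ge0$. We also have $\sum_mP_m\le\mathbb I$, $\sum_mQ_m\le\mathbb I$ and $\Gamma Q_m=X_mO_m$. Expanding the square gives

$$R\le2\,\mathrm{Tr}\,\Gamma-2\sum_m\mathrm{Tr}[P_mX_mO_m]=2\sum_m\mathrm{Tr}[P_m^\perp X_mO_m]\le2\beta L .$$

*Lower bound.* Fix $m$ and drop the index. Since $\operatorname{rank}P\ge\operatorname{rank}Q$, the singular value decomposition of $PQ$ provides an orthonormal basis $\{e_i\}$ of $\operatorname{ran}Q$ and orthonormal vectors $u_i\in\operatorname{ran}P$ with

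$$Pe_i=c_iu_i,\qquad Qu_i=c_ie_i,\qquad0\le c_i\le1 .$$

The spaces $\mathcal W_i=\operatorname{span}\{e_i,u_i\}$ are mutually orthogonal, and $(P-Q)^2$ acts on $\mathcal W_i$ as multiplication by $1-c_i^2$.

Let $A_i$ be the reflection of $\mathcal W_i$ that exchanges $e_i$ and $u_i$, extended by zero. If $e_i=u_i$, let $A_i$ be the projector onto $\mathcal W_i$. In both cases $A_i$ is Hermitian and $A_i^2$ projects onto $\mathcal W_i$. From $h(A_i)\le0$ and $O\ge o^-|e_i\rangle\langle e_i|$, we get

$$\mathrm{Tr}[\Gamma A_i^2]\ge\mathrm{Tr}[XA_iOA_i]\ge o^-\langle X\rangle_{u_i}\ge\alpha .$$

Since $\Gamma\ge0$, it follows that $\mathrm{Tr}[\Gamma(P-Q)^2]\ge\alpha\sum_i(1-c_i^2)=\alpha\,\mathrm{Tr}[P^\perp Q]$. Summing over $m$ gives $R\ge\alpha L$.

*Optimality.* Because $\alpha>2\beta$, we obtain $L=0$, that is, $Q_m\le P_m$ for all $m$. Then $\Gamma$ is block diagonal, and its block on $\operatorname{ran}P_m$ is $X_mO_m$. Each block is Hermitian, so $U$ is simultaneous.

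Suppose that some $l_m(U)$ is not maximal, and take $x,y$ as in Eq. (6). We have $x\in\operatorname{ran}Q_m\subseteq\operatorname{ran}P_m$. The eigenvalue of $X_m$ at $y$ exceeds $\langle X_m\rangle_x$, and

$$\langle X_m\rangle_x\ge\alpha/o_m^->\beta/o_m^+\ge\|X_mP_m^\perp\| .$$

Hence $y\in\operatorname{ran}P_m$ as well. Equation (7) now gives $h(A)>0$, a contradiction. ∎

## APPENDIX C: A NON-SIMULTANEOUS FALSE TRAP

Let $M=D=7$, with indices modulo $7$, and let $S=\{0,1,2,4\}$. For a small $\epsilon>0$, take

$$O_m=|m\rangle\langle m|,\qquad\sigma_m=\epsilon|m\rangle\langle m|+\sum_{s\in S}|m+s\rangle\langle m+s|.$$

Writing $a_{m,s}=|U_{m,m+s}|$ for $s\in S$, we have

$$F=F_0+\epsilon\sum_ma_{m,0}^2,\qquad F_0=\sum_m\sum_{s\in S}a_{m,s}^2\le7 .$$

The classical circulant weighing matrix $W$ with first row $\frac12(-1,1,1,0,1,0,0)$ is unitary and has $F_0(W)=7$.

Suppose that $F_0(U)=7$ and all $a_{m,s}>0$. Then all other entries of $U$ vanish. For $t\in\{1,2,4\}$, rows $m$ and $m+t$ overlap only in columns $m+t$ and $m+2t$, and those two columns overlap only in these rows. Orthogonality of the rows and of the columns gives

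$$a_{m,t}\,a_{m+t,0}=a_{m,2t}\,a_{m+t,t},\qquad a_{m,t}\,a_{m,2t}=a_{m+t,0}\,a_{m+t,t}.$$

Hence $a_{m,t}=a_{m+t,t}$ and $a_{m,2t}=a_{m+t,0}$. Since $7$ is prime, all $a_{m,s}$ are equal, and their common value is $1/2$.

Let $\mathcal N$ be the compact set of unitaries with $1/4\le a_{m,s}\le3/4$ for all $m$ and $s$. By the preceding paragraph and compactness, there is $c>0$ such that $F_0\le7-c$ at every point of $\mathcal N$ where one of these bounds is attained. If $7\epsilon<c$, then $F<7\le F(W)$ at all such points. A maximizer of $F$ on $\mathcal N$ therefore satisfies all the bounds strictly and is a local maximum on the unitary group.

This maximizer is not global, because its value is at most $7+7\epsilon(3/4)^2<F(\mathbb I)$. It is not simultaneous either. The vector $U^\dagger|m\rangle$ has nonzero components along $|m\rangle$ and $|m+1\rangle$, so it is not an eigenvector of $\sigma_m$.

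## REFERENCES

[1] X. Ge, S. Cheng, G. Zhang, and R.-B. Wu, Optimization landscapes of variational quantum algorithms, arXiv:2603.05190.

[2] M. Cerezo *et al.*, Variational quantum algorithms, Nat. Rev. Phys. **3**, 625 (2021).

[3] R. W. Brockett, Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems, Linear Algebra Appl. **146**, 79 (1991).

[4] R. Wu, H. Rabitz, and M. Hsieh, Characterization of the critical submanifolds in quantum ensemble control landscapes, J. Phys. A **41**, 015006 (2008).

[5] W. S. Wong, Matrix representation and gradient flows for NP-hard problems, J. Optim. Theory Appl. **87**, 197 (1995).

[6] T. Singal and S. Ghosh, Algebraic structure of the minimum error discrimination problem for linearly independent density matrices, arXiv:1412.7174.

[7] K. Gilman, S. Burer, and L. Balzano, A semidefinite relaxation for sums of heterogeneous quadratic forms on the Stiefel manifold, arXiv:2205.13653.

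[8] P. Wang, P. Chen, R. Jiang, and L. Balzano, On the benign optimization landscape and geometry of heteroscedastic probabilistic PCA, arXiv:2606.27189.

[9] K. Srimahajariyapong *et al.*, Autonomous quantum machine learning via Riemannian gradient-based optimization, arXiv:2611.27815.

[10] D. S. P. Salazar, Benign projective landscapes for measured quantum divergences, arXiv:2609.27767.

[11] A. S. Holevo, Statistical decision theory for quantum systems, J. Multivariate Anal. **3**, 337 (1973).

[12] H. P. Yuen, R. S. Kennedy, and M. Lax, Optimum testing of multiple hypotheses in quantum detection theory, IEEE Trans. Inf. Theory **21**, 125 (1975).

[13] M. Journée, F. Bach, P.-A. Absil, and R. Sepulchre, Low-rank optimization on the cone of positive semidefinite matrices, SIAM J. Optim. **20**, 2327 (2010).

[14] J.-H. Won, H. Zhou, and K. Lange, Orthogonal trace-sum maximization: applications, local algorithms, and global optimality, arXiv:1811.03521.

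[15] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht, First-order methods almost always avoid strict saddle points, Math. Program. **176**, 311 (2019).
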